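# Newton-Type Iteration for Nonlinear Ill-Posed Problems with General Noise Sets and Gross Errors in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** George (2013) proved an order-optimal error bound for a frozen Gauss-Newton iteration for $F(x)=y$, assuming range invariance and a data error of small norm $\delta$. We replace the second assumption by membership of the error in an arbitrary known set. Under range invariance with a known constant $q<1$, we modify the linear step and prove an oracle inequality for the balancing principle. For star-shaped noise sets and all source functions at once, the error matches the minimax error for any fixed larger constant $q'<1$, up to a constant factor and a prescribed tolerance. The general linear step need not be cheap.

We apply this to data on the unit cube that are arbitrary on an unknown set and have $L^2$ error $\delta$ elsewhere. Suppose that the linearization gains $a$ derivatives and that the set fills at most a fraction $\theta<1/2$ of each cell of a known grid of width $\ell$. Then local $L^1$ fits give the error $O(\delta^{2\nu/(2\nu+1)}+\ell^{2a\nu})$ under a Hölder source condition of any order $\nu>0$. Neither term nor the threshold $1/2$ can be improved in general. If the linearization maps into uniformly analytic functions, any set of measure at most $\theta<1/2$ may be corrupted without changing the rate under logarithmic source conditions.

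## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subseteq X\to Y$. We wish to approximate a solution $\hat x$ of the ill-posed equation
$$F(x)=y \tag{1}$$
from data $y^\delta$. The usual hypothesis on the data is
$$\|y^\delta-y\|\le\delta. \tag{2}$$

Mahale and Nair [3] simplified the iteratively regularized Gauss-Newton method of Bakushinskii [2] by freezing the derivative $A=F'(x_0)$ at the initial guess:
$$x_{n+1}=x_0+g_{\alpha_n}(A^*A)A^*\big[y^\delta-F(x_n)+A(x_n-x_0)\big]. \tag{3}$$
George [1] studied (3) with $\alpha_n=\alpha$ and $g_\alpha(\lambda)=1/(\lambda+\alpha)$, under the range invariance condition
$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|x-u\|\,\|v\|. \tag{4}$$
His hypotheses include $k_0\|x_0-\hat x\|<\sqrt{3/2}-1$ and $x_0-\hat x=\varphi(A^*A)v$, with $\varphi$ covered by the qualification of Tikhonov regularization. His main result [1, Theorem 10] states that the balancing principle of Pereverzev and Schock [4] gives the error
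$$O(\psi^{-1}(\delta)),\qquad \psi(\lambda):=\lambda\sqrt{\varphi^{-1}(\lambda)}. \tag{5}$$

Argyros and George [5] weakened (4) to a condition centered at $x_0$. Jin [6] obtained order optimality for a class of filters with an a posteriori stopping rule. Kaltenbacher [7, 8] introduced a difference form of range invariance, proved convergence for every nonlinearity constant below one, and derived rates in Banach spaces. All these results bound the data error in norm. Random noise is treated in [9].

A norm bound is unsuitable when some measurements are simply wrong. Hohage and Werner [10] analyzed $L^1$ Tikhonov regularization for errors that are arbitrary on a set $E$ and small elsewhere. König, Werner, and Hohage [11] extended this to analytically smoothing operators, and Werner [12] considered Newton-type methods. For errors of unrestricted size, those bounds tend to zero only if $|E|\to0$. They also cover Banach space penalties and variational source conditions, which we do not treat.

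In this paper, (2) is replaced by
$$y^\delta-y\in\mathcal N, \tag{6}$$
where $\mathcal N$ is any known nonempty subset of a real vector space $\mathcal Y\supseteq Y$. It need not be bounded or convex. Under a difference form of (4) with constant $q<1$ (Assumption 1), we prove the following.

1. A frozen Newton iteration with the balancing principle satisfies an oracle inequality for every $\mathcal N$ (Theorem 9). For a ball, this gives the rate (5).
2. If $\mathcal N$ is star-shaped, no method does better by more than a constant factor on the class of operators with a fixed constant $q'\in(q,1)$, apart from a prescribed tolerance (Theorem 11).
3. If $A$ maps boundedly into $H^a$ and $E$ fills at most a fraction $\theta<1/2$ of each cell of a known grid of width $\ell$, the error is $O(\psi^{-1}(\delta)+\varphi(C\ell^{2a}))$ (Theorem 14). This is sharp for negative powers of the Dirichlet Laplacian and Hölder source conditions (Theorem 15).
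4. If $A$ maps into uniformly analytic functions, the method converges as $\delta\to0$ for $\hat x-x_0\perp\ker A$, even when $|E|<1/2$ stays fixed and $E$ is located anywhere. Logarithmic rates keep their order (Theorem 17).

We know of no earlier order-optimal rates for (1) that allow a fixed positive fraction of the data to be arbitrary.

Several ideas are borrowed. It is classical in optimal recovery [13] that any element compatible with the data and the prior information is nearly optimal. Finding such an element requires a global search through $F$, which our iteration avoids. Our condition on the linear step is a form of the instance optimality of Cohen, Dahmen, and DeVore [14], and Kirszbraun's theorem was used to construct stable decoders in [15]. The $L^1$ argument goes back to Candès and Tao [16]. Kane, Karmalkar, and Price [17] used outlier fractions below $1/2$ in each cell, together with repeated fitting of residuals, for polynomial regression.

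Section 2 defines and analyzes the iteration. Section 3 treats the parameter choice and optimality. Section 4 gives an implementation for gross errors, Section 5 contains examples and lower bounds, and Section 6 concludes.

## 2. Convergence of the Method

Let $B:=\{x:\|x-x_0\|\le\rho\}\subseteq D(F)$ contain $\hat x$, and let $A:X\to Y$ be bounded and linear. We regard $A$, $\rho$, $\mathcal N$, and the constant $q$ below as known.

**Assumption 1.** There is $q\in(0,1)$ such that, for all $x,x'\in B$, some $\phi\in X$ satisfies
$$F(x)-F(x')=A(x-x'+\phi),\qquad \|\phi\|\le q\|x-x'\|. \tag{7}$$

*Remark 2.* This is a two-point version of the condition in [7]. It follows from (4), with $A=F'(x_0)$ and $q=k_0\rho$, whenever $k_0\rho<1$. Indeed, the derivative of $s\mapsto F(x'+s(x-x'))-sA(x-x')$ lies in the image under $A$ of the closed ball of radius $k_0\rho\|x-x'\|$. That image is convex and weakly compact. By the mean value theorem and separation, it contains the increment over $[0,1]$.

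Fix $L\in(1,1/q)$ and put
$$\kappa:=qL<1,\qquad \tau:=\frac{L-1}{L+1},\qquad \widetilde C:=\frac{1+L}{1-\kappa}.$$
For $\alpha\ge0$, let $P_\alpha$ be the spectral projection of $A^*A$ for $(\alpha,\infty)$, and let $X_\alpha$ be its range. For $\alpha>0$, the truncated inverse $A_\alpha^\dagger:=(A^*A)^{-1}P_\alpha A^*$ satisfies $A_\alpha^\dagger A=P_\alpha$ and $\|A^\dagger_\alpha\|\le\alpha^{-1/2}$. The approximation error
$$b(\alpha):=\|(I-P_\alpha)(\hat x-x_0)\|$$
is nondecreasing in $\alpha$ and at most $\rho$.

We replace the linear map $g_\alpha(A^*A)A^*$ in (3) by a possibly nonlinear map $S_\alpha$:
$$x_{n+1,\alpha}=\operatorname{Proj}_B\Big[x_0+S_\alpha\big(y^\delta-F(x_{n,\alpha})+A(x_{n,\alpha}-x_0)\big)\Big],\qquad x_{0,\alpha}=x_0. \tag{8}$$

**Assumption 3.** The function $\sigma:[0,\infty)\to[0,\infty]$ is nonincreasing and right-continuous, and tends to zero at infinity. Whenever $\sigma(\alpha)<\infty$, the map $S_\alpha:\mathcal Y\to X$ satisfies
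$$\|S_\alpha(Az+e)-u\|\le\sigma(\alpha)+L\|z-u\| \tag{9}$$
for all $z\in X$, all $e\in\mathcal N$, and all $u\in X_\alpha$ with $\|u\|\le\rho$.

For the ball (2), one can take $\mathcal Y=Y$, $S_\alpha=A_\alpha^\dagger$, and $\sigma(\alpha)=\delta/\sqrt\alpha$. We now show that such maps exist for every noise set. Define
$$Z:=\{z\in X:Az\in\mathcal N-\mathcal N\},\qquad
\omega(\alpha):=\sup_{h\in X_\alpha,\ z\in Z}\big(\|h\|-L\|h-z\|\big). \tag{10}$$

**Theorem 4.** *For every nonempty $\mathcal N$, there are maps $S_\alpha$, independent of $F$, that satisfy Assumption 3 with $\sigma=\omega$.*

*Proof.* Since $0\in Z$, we have $\omega\ge0$, and $\omega(\alpha)=0$ for $\alpha\ge\|A\|^2$. The function $\omega$ is nonincreasing. It is right-continuous because $P_\beta h\to h$ as $\beta\downarrow\alpha$ for $h\in X_\alpha$.

Fix $\alpha$ with $\omega:=\omega(\alpha)<\infty$, and fix $w\in\mathcal Y$. Let $(u_i,z_i)_{i\in\Lambda}$ be the family of all pairs in $X_\alpha\times X$ with $w-Az_i\in\mathcal N$, and put $v_i:=L(u_i-z_i)$. Since $z_i-z_j\in Z$, (10) gives
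$$\|u_i-u_j\|\le\omega+\|v_i-v_j\|. \tag{11}$$
Let $(f_i)$ be the standard basis of $\ell^2(\Lambda)$. In $X\oplus\ell^2(\Lambda)$, define
$$\tilde v_i:=(v_i,c_if_i),\qquad c_i^2:=\tfrac12\omega^2+2\omega\|v_i\|.$$
For $i\ne j$,
$$\|\tilde v_i-\tilde v_j\|^2=\|v_i-v_j\|^2+\omega^2+2\omega(\|v_i\|+\|v_j\|)\ge(\omega+\|v_i-v_j\|)^2.$$
By (11), the map $\tilde v_i\mapsto u_i$ is well defined and nonexpansive. The Kirszbraun-Valentine theorem [18] states that a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. The value $s$ of such an extension at the origin satisfies
$$\|s-u_i\|\le\|\tilde v_i\|\le\omega+\|v_i\|\qquad(i\in\Lambda).$$
Thus the closed balls with centers $u_i$ and radii $\omega+L\|u_i-z_i\|$ have a common point. Let $S_\alpha(w)$ be the element of least norm in their intersection, with $S_\alpha(w)=0$ if $\Lambda$ is empty. If $w=Az+e$ with $e\in\mathcal N$, then $(u,z)$ belongs to the family for every $u\in X_\alpha$. This gives (9). ∎

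The construction does not enlarge the constant $L$, which is what permits the comparison with every $q'>q$ in Theorem 11. The next theorem shows that the error of (8) decays geometrically down to a fixed level. Convergence of the iterates themselves is neither claimed nor needed.

**Theorem 5.** *Let (6) and Assumptions 1 and 3 hold, and let $\sigma(\alpha)<\infty$. Then*
$$\|x_{n,\alpha}-\hat x\|\le\kappa^n\rho+\frac{\sigma(\alpha)+(1+L)b(\alpha)}{1-\kappa}\qquad(n\ge0). \tag{12}$$

*Proof.* Write $\hat u:=\hat x-x_0$ and $e:=y^\delta-y$. By (7) for the pair $\hat x,x_{n,\alpha}$, the argument of $S_\alpha$ in (8) equals $A(\hat u+\phi)+e$, where $\|\phi\|\le q\|x_{n,\alpha}-\hat x\|$. Apply (9) with $z=\hat u+\phi$ and $u=P_\alpha\hat u$. Projection onto $B$ does not increase the distance to $\hat x$, so
$$\|x_{n+1,\alpha}-\hat x\|\le b(\alpha)+\sigma(\alpha)+L\big(b(\alpha)+q\|x_{n,\alpha}-\hat x\|\big).$$
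Induction gives (12). ∎

## 3. Error Analysis

### 3.1. Error Bounds under Source Conditions

**Assumption 6.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, $\varphi(0)=0$, and $\hat x$ belongs to
$$M_\varphi:=\{x\in B:\ x-x_0=\varphi(A^*A)v,\ \|v\|\le1\}.$$

No qualification is imposed on $\varphi$. Spectral calculus gives $b(\alpha)\le\varphi(\alpha)$. Since $1+(1-\kappa)^{-1}\le\widetilde C$, Theorem 5 has the following consequence.

**Theorem 7.** *Under the hypotheses of Theorem 5, if $\sigma(\alpha)\le t$ and $\kappa^n\rho\le t$, then*
$$\|x_{n,\alpha}-\hat x\|\le\widetilde C\,(t+b(\alpha)). \tag{13}$$
*Under Assumption 6, $b(\alpha)$ may be replaced by $\varphi(\alpha)$.*

The function $\omega$ can be estimated from a stability inequality for $A$ alone.

**Lemma 8.** *Let $\delta_1,\gamma\ge0$, and suppose that $\|Az\|\le\delta_1+\gamma\|z\|$ for all $z\in Z$. If $\alpha>0$ and $\gamma\le\tau\sqrt\alpha$, then $\omega(\alpha)\le(L+1)\delta_1/(2\sqrt\alpha)$.*

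*Proof.* For $h\in X_\alpha$ and $z\in Z$,
$$\|h\|\le\|P_\alpha z\|+\|h-z\|\le\frac{\delta_1}{\sqrt\alpha}+\tau\|h\|+(1+\tau)\|h-z\|.$$
Now use $(1+\tau)/(1-\tau)=L$ and $1/(1-\tau)=(L+1)/2$. ∎

### 3.2. Adaptive Choice of the Parameter

The function $\sigma$ may jump or be infinite, so we place the geometric grid on its values. Choose an integer $N\ge0$. For $0\le i\le N$, put
$$t_i:=2^{-i}\rho,\qquad \alpha_i:=\min\{\alpha\ge0:\sigma(\alpha)\le t_i\},\qquad n_i:=\min\{n\geq 0:\kappa^n\le2^{-i}\}. \tag{14}$$
The minimum defining $\alpha_i$ exists by Assumption 3, and $\alpha_0\le\dots\le\alpha_N$. With $x^{(i)}:=x_{n_i,\alpha_i}$, the balancing principle [4] selects
$$k:=\max\big\{i\le N:\ \|x^{(i)}-x^{(j)}\|\le4\widetilde C\,t_j\ \text{ for all } j\le i\big\}. \tag{15}$$
This takes $O(N^2)$ evaluations of $F$, with a constant depending only on $\kappa$. We can now state the main theorem.

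**Theorem 9.** *Let (6) and Assumptions 1 and 3 hold. Then*
$$\|x^{(k)}-\hat x\|\le12\widetilde C\,\max\Big\{2^{-N}\rho,\ \inf_{\alpha\ge0}\max\{b(\alpha),\sigma(\alpha)\}\Big\}. \tag{16}$$
*In particular, for every nonempty $\mathcal N$, the maps of Theorem 4 give (16) with $\sigma=\omega$.*

*Proof.* Let $l$ be the largest $i\le N$ with $b(\alpha_i)\le t_i$. It exists because $b\le\rho=t_0$. For $j\le l$, we have $b(\alpha_j)\le b(\alpha_l)\le t_j$, so (13) gives $\|x^{(j)}-\hat x\|\le2\widetilde Ct_j$. Hence $\|x^{(l)}-x^{(j)}\|\le4\widetilde Ct_j$ for $j\le l$, and so $k\ge l$. It follows that
$$\|x^{(k)}-\hat x\|\le\|x^{(k)}-x^{(l)}\|+\|x^{(l)}-\hat x\|\le6\widetilde C\,t_l.$$
If $l=N$, this proves (16).

Suppose that $l<N$, and let $\alpha\ge0$. If $\sigma(\alpha)\le t_{l+1}$, then $\alpha\ge\alpha_{l+1}$, and so $b(\alpha)\ge b(\alpha_{l+1})>t_{l+1}$. In every case, therefore, $\max\{b(\alpha),\sigma(\alpha)\}>t_{l+1}=t_l/2$. This proves (16). ∎

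*Remark 10.* Let (2) and Assumption 6 hold, with $0<\delta\le\varphi(1)$ and $2^{-N}\rho\le\delta$. Define $\alpha_\delta\le1$ by $\sqrt{\alpha_\delta}\,\varphi(\alpha_\delta)=\delta$, so that $\varphi(\alpha_\delta)=\psi^{-1}(\delta)\ge\delta$. With $S_\alpha=A_\alpha^\dagger$, (16) gives
$$\|x^{(k)}-\hat x\|\le12\widetilde C\,\psi^{-1}(\delta).$$
Thus the rate of [1, Theorem 10] is the special case in which $\mathcal N$ is a ball.

### 3.3. Optimality

For $q'\in(0,1)$, let $\mathcal F(q')$ be the class of smooth operators $F:X\to Y$ with $F'(x_0)=A$ that satisfy (7) with constant $q'$. Define the minimax error
$$\mathcal E(q',\varphi):=\sup_{F\in\mathcal F(q')}\ \inf_{R:\mathcal Y\to X}\ \sup_{x\in M_\varphi,\ e\in\mathcal N}\|R(F(x)+e)-x\|.$$
The competing map $R$ may depend on $F$ and $\varphi$ in any way.

**Theorem 11.** *Suppose that $s\mathcal N\subseteq\mathcal N$ for $0\le s\le1$. Let $q<q'<1$ and $L=1/q'$. Then*
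$$\mathcal E(q',\varphi)\ge\tfrac12\,e_\varphi,\qquad e_\varphi:=\min\Big\{\rho,\ \inf_{\alpha\ge0}\max\{\varphi(\alpha),\omega(\alpha)\}\Big\}. \tag{17}$$
*Consequently, under (6) and Assumptions 1 and 6, the method with the maps of Theorem 4, which does not use $\varphi$, satisfies*
$$\|x^{(k)}-\hat x\|\le12\widetilde C\max\big\{2^{-N}\rho,\ 2\,\mathcal E(q',\varphi)\big\}. \tag{18}$$

*Proof.* Let $0<t<e_\varphi$. Since $e_\varphi\le\varphi(\|A\|^2)$, there is $\alpha>0$ with $\varphi(\alpha)=t$. Then $\omega(\alpha)>t$, so some $h\in X_\alpha$ and $z\in Z$ satisfy $\|h\|>t+L\|h-z\|$. The set $Z$ is star-shaped. After multiplying $h$ and $z$ by $t/\|h\|<1$, we have
$$\|h\|=t,\qquad \|h-z\|<q't,\qquad z\in Z.$$
Since $h\in X_\alpha$, $\|h\|=\varphi(\alpha)$, and $t<\rho$, both $x_0$ and $x_0+h$ lie in $M_\varphi$.

Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=\chi'(0)=0$, $\chi(1)=1$, and $\|\chi'\|_\infty\|h-z\|\le q't$. This is possible because $\|\chi'\|_\infty$ can be arbitrarily close to $1$. The operator
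$$F(x):=A\Big(x-x_0+\chi\big(t^{-2}\langle x-x_0,h\rangle\big)(z-h)\Big)$$
belongs to $\mathcal F(q')$, and $F(x_0+h)-F(x_0)=Az=e-e'$ for some $e,e'\in\mathcal N$. The data $F(x_0)+e=F(x_0+h)+e'$ are admissible for two solutions at distance $t$. Every $R$ therefore has error at least $t/2$ for one of them. This proves (17).

Finally, $b\le\min\{\rho,\varphi\}$ and $\omega(\|A\|^2)=0$. Hence the infimum in (16) is at most $e_\varphi$, and (18) follows. ∎

## 4. Implementation of the Method

The map in Theorem 4 is defined by infinitely many constraints. A simpler map is available when gross errors can be removed from residuals.

**Lemma 12.** *Let $\delta_1>0$ and $\gamma\ge0$. Suppose that $\mathcal C:\mathcal Y\to Y$ satisfies*
$$\|\mathcal C(Az+e)-Az\|\le\delta_1+\gamma\|z\|\qquad(z\in X,\ e\in\mathcal N). \tag{19}$$
*For $\alpha>0$ with $\gamma\le\tau\sqrt\alpha$, define*
$$s_0:=0,\qquad s_{j+1}:=s_j+A_\alpha^\dagger\,\mathcal C(w-As_j), \tag{20}$$
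*and let $S_\alpha(w):=s_j$ for the least $j\ge1$ with $\tau^j\rho\le\delta_1/\sqrt\alpha$. Then Assumption 3 holds with $\sigma(\alpha)=(L+1)\delta_1/\sqrt\alpha$ for these $\alpha$, and $\sigma(\alpha)=\infty$ otherwise.*

*Proof.* Let $w=Az+e$. We have $s_j\in X_\alpha$ and $w-As_j=A(z-s_j)+e$. Thus (19) gives
$$\|s_{j+1}-P_\alpha z\|\le\frac{\delta_1}{\sqrt\alpha}+\tau\|z-s_j\|.$$
For $u\in X_\alpha$ with $\|u\|\le\rho$, it follows that
$$\|s_{j+1}-u\|\le\frac{\delta_1}{\sqrt\alpha}+(1+\tau)\|z-u\|+\tau\|s_j-u\|.$$
By induction,
$$\|s_j-u\|\le\tau^j\rho+\frac{(L+1)\delta_1}{2\sqrt\alpha}+L\|z-u\|.$$
The choice of $j$ and $L>1$ give (9). ∎

From now on, $\Omega=(0,1)^d$, $Y=L^2(\Omega)$, and $\mathcal Y$ is the space of measurable real functions on $\Omega$, modulo null sets. Divide each coordinate interval into pieces with lengths in $[\ell,2\ell]$, and call their products *cells*. Let $\mathcal N_{\delta,\theta,\ell}$ consist of all $e\in\mathcal Y$ for which some measurable set $E$ satisfies
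$$\|e\|_{L^2(\Omega\setminus E)}\le\delta,\qquad |E\cap U|\le\theta|U|\quad\text{for every cell }U. \tag{21}$$
The set $E$ is unknown, and $e$ is unrestricted on it. We assume that $\theta<1/2$ and that, for some $a>0$,
$$\|Az\|_{H^a(\Omega)}\le C_A\|z\|\qquad(z\in X). \tag{22}$$

Let $V$ be the space of polynomials of degree less than $a$. By equivalence of norms and affine scaling, there is $c_0=c_0(a,d)$ such that, for $p\in V$ and every box $Q$ with sides at least $r$,
$$\|p\|_{L^\infty(Q)}+r\|\nabla p\|_{L^\infty(Q)}\le c_0|Q|^{-1}\|p\|_{L^1(Q)}. \tag{23}$$
Fix an integer $K\geq 1$ with
$$\theta':=\theta\big(1+2c_0\sqrt d/K\big)<\tfrac12,$$
and suppose that $\ell\le1/(2K)$. Group the intervals on each axis into runs of $K$ to $2K-1$ consecutive intervals. This partitions $\Omega$ into boxes $Q$, called *blocks*, with sides in $[K\ell,4K\ell]$.

On each block, let $\mathcal Cw$ be a minimizer over $p\in V$ of
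$$J_Q(p):=\int_Q\big(|w-p|-|w|\big). \tag{24}$$
This is a least absolute deviations fit. The function $J_Q$ is finite and convex, and $J_Q(sp)/s\to\|p\|_{L^1(Q)}$ as $s\to\infty$ by dominated convergence. It is therefore coercive on $V$, and a minimizer exists.

**Lemma 13.** *For $\mathcal N=\mathcal N_{\delta,\theta,\ell}$, this map satisfies (19) with $\delta_1=c_1\delta$ and $\gamma=c_2\ell^a$. The constants depend only on $a,d,\theta,C_A$.*

*Proof.* Let $E$ be as in (21). Cells have diameter at most $2\sqrt d\,\ell$. By (23) with $r=K\ell$, every $p\in V$ satisfies
$$\int_{E\cap Q}|p|\le\theta\sum_{U\subseteq Q}|U|\sup_U|p|
\le\theta\Big(\|p\|_{L^1(Q)}+2\sqrt d\,\ell\,|Q|\,\|\nabla p\|_{L^\infty(Q)}\Big)\le\theta'\|p\|_{L^1(Q)}.$$

Let $g=Az$ and $w=g+e$. Let $\Pi g$ be the blockwise $L^2$ projection of $g$ onto $V$. On a block $Q$, put $f:=w-\Pi g$ and $p:=\mathcal Cw-\Pi g$. Minimality gives
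$$0\ge\int_Q\big(|f-p|-|f|\big)\ge\int_{Q\setminus E}\big(|p|-2|f|\big)-\int_{Q\cap E}|p|
\ge(1-2\theta')\|p\|_{L^1(Q)}-2\|f\|_{L^1(Q\setminus E)}.$$
By (23) and the Cauchy-Schwarz inequality,
$$\|p\|_{L^2(Q)}\le c_1\|f\|_{L^2(Q\setminus E)},\qquad c_1:=\frac{2c_0}{1-2\theta'}.$$
Squaring, summing over the blocks, and using the triangle inequality, we obtain
$$\|\mathcal Cw-g\|\le c_1\delta+(1+c_1)\|g-\Pi g\|.$$
The blocks have aspect ratio at most $4$. The Bramble-Hilbert lemma, valid also for fractional $a$ [19], therefore gives $\|g-\Pi g\|\le c(a,d)(K\ell)^a\|g\|_{H^a(\Omega)}$. Now apply (22). ∎

### 4.1. Algorithm

1. Choose $L\in(1,1/q)$, the blocks, and $N$ with $2^{-N}\rho\le\delta$.
2. Define $\sigma$ by Lemmas 12 and 13, and compute $t_i,\alpha_i,n_i$ from (14).
3. For each $i$, perform $n_i$ steps of (8), evaluating $S_{\alpha_i}$ by (20) and (24).
4. Return $x^{(k)}$, with $k$ given by (15).

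Apart from evaluations of $F$, the work consists of applying $A$ and $A_\alpha^\dagger$ and solving convex problems in the fixed dimension $\dim V$.

**Theorem 14.** *Let Assumptions 1 and 6 and (22) hold. Let $y^\delta-y\in\mathcal N_{\delta,\theta,\ell}$, where $0\le\theta<1/2$, $\ell\le1/(2K)$, and $0<\delta\le\varphi(1)$. Then the algorithm gives*
$$\|x^{(k)}-\hat x\|\le C_1\big(\psi^{-1}(\delta)+\varphi(C_2\ell^{2a})\big), \tag{25}$$
*where $C_1,C_2$ depend only on $a,d,\theta,C_A,q,L$.*

*Proof.* Put $C_2:=(c_2/\tau)^2$. By Lemmas 12 and 13, $\sigma(\alpha)=(L+1)c_1\delta/\sqrt\alpha$ for $\alpha\ge C_2\ell^{2a}$. In (16), take $\alpha=\max\{\alpha_\delta,C_2\ell^{2a}\}$. Then
$$b(\alpha)\le\psi^{-1}(\delta)+\varphi(C_2\ell^{2a}),\qquad \sigma(\alpha)\le(L+1)c_1\psi^{-1}(\delta),$$
and $2^{-N}\rho\le\delta\le\psi^{-1}(\delta)$. ∎

The bound (25) has the order (5) whenever $C_2\ell^{2a}\le\alpha_\delta$, although almost half of the data may be arbitrary. The repeated fitting matters here. Applying $\mathcal C$ once to $y^\delta-F(x_0)$ and then invoking [1] would give the bound $O(\psi^{-1}(\delta+\ell^a))$. For $\varphi(\lambda)=\lambda^\nu$, that bound contains $\ell^{2a\nu/(2\nu+1)}$, whereas (25) contains $\ell^{2a\nu}$.

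## 5. Examples

Let $X=L^2(\Omega)$, and let $f:\mathbb R\to\mathbb R$ be such that $f(s)-s$ has Lipschitz constant $q<1$. The Hammerstein operator $F(x)=A(f\circ x)$ satisfies Assumption 1 for every $\rho$. Let $T$ be the square root of the negative Dirichlet Laplacian on $\Omega$. Sine series show that $A=T^{-a}$ satisfies (22). For $d=1$ and $a=2$, this is the integral operator with the Green's kernel used in [1, Section 5].

### 5.1. Sharpness of the Bound

**Theorem 15.** *(a) Let $F=A=T^{-a}$, $\varphi(\lambda)=\lambda^\nu$ with $\nu>0$, and $0<\theta<1/2$. There is $c>0$ such that, for all sufficiently small $\delta$ and $\ell$, every map $R:\mathcal Y\to X$ has worst-case error at least*
$$c\big(\delta^{2\nu/(2\nu+1)}+\ell^{2a\nu}\big)$$
*over $M_\varphi$ and $\mathcal N_{\delta,\theta,\ell}$.*

*(b) If $\theta\ge1/2$, then for every $F$, $\varphi$, $\delta\ge0$, and $\ell$, the worst-case error of every map is at least half the diameter of $M_\varphi$.*

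*Proof.* (a) Fix a nonzero function in $C_c^\infty(\Omega)$. Translate and dilate it into a cube of side $\varepsilon$ contained in $\Omega$, and normalize the result $g$ in $L^2$. For even integers $s\ge0$, the number $\|(\varepsilon T)^sg\|$ is positive and independent of the cube. Its logarithm is convex in $s$. Hence $\|T^sg\|\asymp\varepsilon^{-s}$ for every fixed $s\ge0$, uniformly in the cube.

Put $z:=T^ag/\|T^{a+2a\nu}g\|$. Then $z=(A^*A)^\nu v$ with $\|v\|=1$, the function $Az$ is supported in the cube, and
$$\|z\|\asymp\varepsilon^{2a\nu},\qquad \|Az\|\asymp\varepsilon^{a+2a\nu}. \tag{26}$$
For small $\varepsilon$, both $x_0$ and $x_0+z$ lie in $M_\varphi$. If $Az$ is an admissible error, the data $A(x_0+z)$ are admissible for both, and every map has error at least $\|z\|/2$ for one of them.

The error $Az$ is admissible when $\varepsilon=\theta^{1/d}\ell$, with $E$ equal to the cube. It is also admissible when $\varepsilon$ is a small multiple of $\delta^{1/(a+2a\nu)}$, with $E$ empty. These two choices prove (a).

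(b) Let $E$ fill exactly half of each cell, and let $x,x'\in M_\varphi$. The function equal to $F(x)$ on $E$ and to $F(x')$ elsewhere is admissible data for both $x$ and $x'$. ∎

### 5.2. Small Sets and Random Pixels

**Corollary 16.** *Let Assumptions 1 and 6 and (22) hold, and let $\|y^\delta-y\|_{L^2(\Omega\setminus E)}\le\delta$ with $0<\delta\le\varphi(1)$. With a suitable grid, the algorithm satisfies (25) in the following cases.*

*(a) $|E|\le\eta$ for a known, sufficiently small $\eta>0$. Here $\ell\asymp\eta^{1/d}$.*

*(b) $\Omega$ is divided into $J^d$ equal pixels, with $J$ sufficiently large, and each pixel belongs to $E$ independently with a known probability $\theta_0\in(0,1/2)$. Here $\ell\asymp(\log J)^{1/d}/J$, and (25) holds with probability at least $1-1/J$, simultaneously for all values of the data on $E$.*

*For the operators and source functions of Theorem 15(a), the term involving $\ell$ has the best possible order in both cases.*

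*Proof.* For (a), take $\theta=1/4$ and $\ell=(4\eta)^{1/d}$. The lower bound follows from (26) with $\varepsilon=\eta^{1/d}$.

For (b), fix $\theta\in(\theta_0,1/2)$. Let $m$ be the least integer with $2(\theta-\theta_0)^2m^d\ge(d+1)\log J$. Use cells with $m$ to $2m-1$ pixels per side, so that $\ell=m/J$. By Hoeffding's inequality, a given cell violates (21) with probability at most $J^{-d-1}$. A union bound and Theorem 14 give the upper bound.

For the lower bound, let $m'$ be the largest integer with $\theta_0^{(m')^d}\ge J^{-d/2}$. Then $m'\asymp(\log J)^{1/d}$. Take $\lfloor J/m'\rfloor^d$ disjoint cubes with $m'$ pixels per side, and let $z_i$ be the corresponding elements in (26). With probability tending to one, at least one of these cubes lies in $E$.

Consider any map $R$. If $\|R(A(x_0+z_i))-x_0-z_i\|\ge\|z_i\|/2$ for some $i$, take $\hat x=x_0+z_i$ and leave the data unchanged. Otherwise, take $\hat x=x_0$ and add $Az_i$ on the first cube contained in $E$. In either case, the error is at least $c(m'/J)^{2a\nu}$ with probability tending to one. ∎

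### 5.3. Analytic Smoothing

Suppose that each $Az$ is the restriction of a smooth function on $\mathbb R^d$ satisfying, for some $C_A\ge1$ and all multi-indices $\beta$,
$$\|\partial^\beta(Az)\|_{L^\infty(\mathbb R^d)}\le C_A^{|\beta|+1}\,|\beta|!\,\|z\|. \tag{27}$$
The operator $A=e^{-T^2}$ of the backward heat problem is an example, as its sine series shows.

We use the following estimate [20, Theorem 4], which goes back to Vessella [21]. Let $B_r\subset B_{2r}$ be concentric balls. Suppose that $g$ is real analytic on $B_{2r}$, with $|\partial^\beta g|\le M|\beta|!\,(\varrho r)^{-|\beta|}$ there for some $0<\varrho\le1$. If $G\subseteq B_r$ has positive measure, then
$$\|g\|_{L^\infty(B_r)}\le C\Big(\frac1{|G|}\int_G|g|\Big)^{\vartheta}M^{1-\vartheta}, \tag{28}$$
where $C$ and $\vartheta\in(0,1]$ depend only on $d$, $\varrho$, and $|G|/|B_r|$.

**Theorem 17.** *Let Assumption 1 and (27) hold, and fix $\theta<1/2$. Let $\mathcal N$ consist of all $e$ with $\|e\|_{L^2(\Omega\setminus E)}\le\delta$ for some set $E$ of measure at most $\theta$, and let (6) hold. Use the maps of Theorem 4 and $2^{-N}\rho\le\delta$. There are $C$ and $\vartheta\in(0,1]$, independent of $\delta$ and $E$, such that for all sufficiently small $\delta>0$,*
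$$\|x^{(k)}-\hat x\|\le C\big(b(\delta^\vartheta)+\delta^{\vartheta/2}\big). \tag{29}$$
*In particular, $x^{(k)}\to\hat x$ as $\delta\to0$ if $\hat x-x_0\perp\ker A$. Under Assumption 6 with $\varphi(\lambda)=(\log(1/\lambda))^{-\mu}$ for small $\lambda$, where $\mu>0$, the error is $O((\log(1/\delta))^{-\mu})$.*

*Proof.* If $z\in Z$, then $\|Az\|_{L^2(G)}\le2\delta$ on some set $G\subseteq\Omega$ of measure $1-2\theta$. Apply (28) on the ball of radius $\sqrt d$ about the origin, with $M=C_A\|z\|$. This gives
$$\|Az\|\le C\delta^\vartheta\|z\|^{1-\vartheta}\le C\delta^\vartheta(1+\|z\|).$$
For small $\delta$, Lemma 8 applies with $\delta_1=\gamma=C\delta^\vartheta$ and $\alpha=\delta^\vartheta$. It yields $\omega(\delta^\vartheta)=O(\delta^{\vartheta/2})$, and (29) follows from Theorem 9. The last two assertions follow from $\lim_{\alpha\downarrow0}b(\alpha)=0$ when $\hat x-x_0\perp\ker A$, and from $b\le\varphi$. ∎

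The logarithmic rate has the same order as (5), although $|E|$ does not tend to zero. We do not claim an efficient implementation of $S_\alpha$ in this case.

## 6. Conclusion

Under range invariance with constant $q<1$, the adaptive error bound of [1] extends from a noise ball to any known noise set, once the linear step is adapted to that set. For star-shaped sets, the result is minimax optimal up to a constant factor and a prescribed tolerance, relative to any fixed larger nonlinearity constant below one.

For finitely smoothing operators, local $L^1$ fits handle arbitrary errors on any fixed fraction below one half of each grid cell. The resulting rate is sharp for the model operators of Theorem 15. For operators satisfying (27), the location of the errors is unrestricted, and logarithmic rates retain their order. Finding an efficient linear step for this last case remains open here.

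## References

[1] S. George, "Newton-type iteration for Tikhonov regularization of nonlinear ill-posed problems," *Journal of Mathematics*, vol. 2013, 2013.

[2] A. B. Bakushinskii, "The problem of the convergence of the iteratively regularized Gauss-Newton method," *Computational Mathematics and Mathematical Physics*, vol. 32, pp. 1353–1359, 1992.

[3] P. Mahale and M. T. Nair, "A simplified generalized Gauss-Newton method for nonlinear ill-posed problems," *Mathematics of Computation*, vol. 78, pp. 171–184, 2009.

[4] S. Pereverzev and E. Schock, "On the adaptive selection of the parameter in regularization of ill-posed problems," *SIAM Journal on Numerical Analysis*, vol. 43, pp. 2060–2076, 2005.

[5] I. K. Argyros and S. George, "Expanding the applicability of a modified Gauss-Newton method for solving nonlinear ill-posed problems," *Applied Mathematics and Computation*, vol. 219, pp. 10518–10526, 2013.

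[6] Q. Jin, "On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems," *Mathematics of Computation*, vol. 79, pp. 2191–2211, 2010.

[7] B. Kaltenbacher, "Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance," arXiv:2209.12596, 2022.

[8] B. Kaltenbacher, "Convergence rates under a range invariance condition with application to electrical impedance tomography," arXiv:2403.18704, 2024.

[9] F. Bauer, T. Hohage, and A. Munk, "Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise," *SIAM Journal on Numerical Analysis*, vol. 47, pp. 1827–1846, 2009.

[10] T. Hohage and F. Werner, "Convergence rates for inverse problems with impulsive noise," *SIAM Journal on Numerical Analysis*, vol. 52, pp. 1203–1221, 2014.

[11] C. König, F. Werner, and T. Hohage, "Convergence rates for exponentially ill-posed inverse problems with impulsive noise," *SIAM Journal on Numerical Analysis*, vol. 54, pp. 341–360, 2016.

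[12] F. Werner, "On convergence rates for iteratively regularized Newton-type methods under a Lipschitz-type nonlinearity condition," *Journal of Inverse and Ill-Posed Problems*, vol. 23, pp. 75–84, 2015.

[13] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, pp. 1–54, Plenum, New York, 1977.

[14] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *Journal of the American Mathematical Society*, vol. 22, pp. 211–231, 2009.

[15] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Foundations of Computational Mathematics*, vol. 22, pp. 607–648, 2022.

[16] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, pp. 4203–4215, 2005.

[17] D. Kane, S. Karmalkar, and E. Price, "Robust polynomial regression up to the information theoretic limit," in *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, pp. 391–402, 2017.

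[18] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[19] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Mathematics of Computation*, vol. 34, pp. 441–463, 1980.

[20] J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang, "Observability inequalities and measurable sets," *Journal of the European Mathematical Society*, vol. 16, pp. 2433–2475, 2014.

[21] S. Vessella, "A continuous dependence result in the analytic continuation problem," *Forum Mathematicum*, vol. 11, pp. 695–703, 1999.
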